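# The Exact Order of Approximation of Smooth Control-Affine Delay Systems by Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a smooth control-affine system with constant discrete and distributed delays, whose trajectories stay bounded on L₁-bounded sets of controls. We determine the best order to which its payoff, or its output path, can be approximated uniformly in the control by any well-posed system of N ordinary differential equations. The error has exact order $N^{-\kappa}$, where κ is the number of times a switching function must be differentiated before a time-shifted control appears. If none appears, the error decays faster than every power. This holds on sufficiently large L∞ balls of controls (also L₂ balls, for the payoff), and on balls of every radius for analytic systems. For autonomous analytic systems started at an equilibrium we prove two more results. If the delays are discrete, superpolynomial approximation of the output is possible only when the delays have no effect on it for small controls. If the linearization is exponentially stable and the controls are small, the exact order persists on the whole half-line.

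**Keywords:** Functional differential equations, nonlinear control problems, optimal approximation order, switching functions, iterated integrals.

## 1. Introduction

Our aim is to find how many ordinary differential equations (ODE) are needed to replace a given nonlinear functional differential equation (FDE) control system to a given accuracy. The question grows out of Ref. 1. There Banks approximates the linear part of the FDE by semigroup methods and treats the nonlinearity as a perturbation. He proves convergence uniformly over bounded sets of controls, which is what allows an optimization problem to be transferred to the ODE. He gives no rate, and discrete delays may occur only in the linear part.

The averaging scheme used in Ref. 1 comes from Refs. 2 and 3, and other schemes for nonlinear equations followed (Refs. 4 and 5). More recent work bounds the error of particular methods in terms of residuals or Hankel operators (Refs. 6 and 7). These results do not say what the best method can achieve. For linear systems that question was answered by Glover, Lam and Partington (Ref. 8), whose work is the closest to ours. They show, for example, that a delay followed by a stable rational system of relative degree k has best $H_\infty$ error of exact order $N^{-k}$. Their argument rests on the singular values of a Hankel operator. We know of no earlier result that identifies the exponent for a general nonlinear system and output.

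We attach to a system and its payoff an index $\kappa\in\{1,2,\dots,\infty\}$, computed from the adjoint equation by the chain rule. A second index $\kappa^*$ belongs to the output path. Under the smoothness and boundedness hypotheses of section 2, these are the optimal exponents on sufficiently large balls of controls, and on all balls if the data are analytic (Theorem 4.2). The delays may be incommensurate and may enter the nonlinearities. The competing ODE may be nonlinear and time-varying. Section 5 gives the gap theorem and the half-line theorem for autonomous analytic systems started at an equilibrium.

In section 6 we find that the payoffs in the three control problems of Ref. 1 have index 3. We also show that replacing a delay by a linear filter, although enough for convergence, can miss the optimal order by an arbitrarily large power of N.

Several of our tools are familiar. Repeated differentiation of a switching function comes from the theory of singular extremals (Ref. 9), and a related bracket calculus for delay systems is developed in Ref. 10. Iterated integrals of the control are used in Refs. 11 and 12, and for stochastic delay equations in Ref. 13. A fixed memory followed by a polynomial output map appears in Ref. 14. Lemma 3.2 is a directional Whitney inequality (compare Ref. 15). Our use of the Borsuk–Ulam theorem follows Refs. 16 and 17. The new step is to show that one coefficient in a derivative of the switching function governs both the Volterra kernels of all orders and the obstruction to every ODE model.

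We write $\|\cdot\|_p$ for the norm of $L_p=L_p(0,T;R^m)$. A function is *piecewise smooth* if it has finitely many pieces, each $C^\infty$ up to its endpoints. Constants C may change from line to line, but never depend on N or on the mesh size h. The relation $a_N\asymp b_N$ means $C^{-1}b_N\le a_N\le Cb_N$ for all $N\ge1$. For an interval I we put $\Delta_j(I)=\{s\in I^j:s_1<\dots<s_j\}$.

## 2. The FDE Control System and Its Index

We consider
$$
\dot x(t)=f(t,Lx_t)+g(t,Lx_t)u(t),\quad 0\le t\le T,\qquad x_0=\phi, \tag{1}
$$
where $x(t)\in R^n$, $u(t)\in R^m$ and $x_t(\theta)=x(t+\theta)$. The operator
$$
L\psi=\sum_{i=0}^{\nu}A_i\psi(-r_i)+\int_{-r}^0D(\theta)\psi(\theta)\,d\theta,\qquad 0=r_0<\dots<r_\nu\le r,
$$
takes values in a Euclidean space of any dimension. Thus $\xi=Lx_t$ can list any finite collection of delayed values and distributed averages. The scalar *output* and the *payoff* are
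$$
y(t;u)=c(x(t;u)),\qquad J(u)=y(T;u).
$$
The following hypotheses are in force throughout.

**(H1)** The maps f, g, c are $C^\infty$, the kernel D is piecewise smooth, and φ is continuous and piecewise smooth.

**(H2)** For every $u\in L_1$ the solution exists on $[0,T]$. Solutions are bounded uniformly for u in bounded subsets of $L_1$.

Hypothesis (H2) follows from Gronwall's inequality when f and g grow at most linearly. It is preserved when a running cost is appended as an additional state.

Let $U_p(R)$ be the closed ball of radius R in $L_p$, and let U be such a ball. A *model of order N* on U is a system
$$
\dot z=F(t,z,u(t)),\quad z(0)=z^0\in R^N,\qquad \hat y(t)=H(t,z(t)), \tag{2}
$$
with H continuous and with the following two properties.

- For each $u\in U$ there is an absolutely continuous solution on $[0,T]$, and it is the only solution on each interval $[0,\tau]$.
- On $L_\infty$-bounded subsets of U, the map $u\mapsto z(\cdot\,;u)$ is continuous from the $L_1$ norm to the supremum norm.

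Taking infima over all models of order N, we define
$$
E_N(U)=\inf\ \sup_{u\in U}|J(u)-\hat y(T;u)|,\qquad
E_N^*(U)=\inf\ \sup_{u\in U}\ \sup_{0\le t\le T}|y(t;u)-\hat y(t;u)|.
$$

**Remark 2.1.** Suppose a model has payoff error ε. Then for every constraint set in U and every added cost depending on u alone, the two optimal values differ by at most ε. A minimizer for the model is 2ε-optimal for (1). Conversely, a model that gives the optimal value within ε for every closed convex constraint set in U has payoff error at most ε, since single points are such sets.

We extend u by zero outside $[0,T]$ and x by zero outside $[-r,T]$. Let $g_i$ be the columns of g, and let $\Gamma(s)=\partial_\xi f+\sum_iu_i(s)\partial_\xi g_i$, evaluated at $(s,Lx_s)$. The adjoint p is a row vector that vanishes outside $[0,T]$. On that interval it satisfies
$$
\dot p(s)=-\sum_i(p\Gamma)(s+r_i)A_i-\int_{-r}^0(p\Gamma)(s-\theta)D(\theta)\,d\theta,\qquad p(T)=c'(x(T)). \tag{3}
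$$
Integration by parts in the variational equation gives
$$
J'(u)v=\int_0^T\sigma_1(s;u)\cdot v(s)\,ds,\qquad \sigma_1(s;u)=\big(p(s)g(s,Lx_s)\big)^{\top}. \tag{4}
$$
We call $\sigma_1$ the *switching function*.

To differentiate $\sigma_1$ repeatedly we introduce a class $\mathcal A$ of functions $a(s;u)$, $s\in R$, $u\in L_1$. It is the smallest class that contains the components of x and p and all compactly supported piecewise smooth functions of s, and that is closed under these operations:

(a) forming $\Phi(a_1,\dots,a_l)$ with $\Phi\in C^\infty$;

(b) translation in s;

(c) passing from a to $\int w(\tau-s)b(\tau)\,d\tau$, where $b=a$ or $b=au_i$, and w is compactly supported and piecewise smooth.

Vectors and matrices belong to $\mathcal A$ if their entries do. In particular $\sigma_1\in\mathcal A$.

**Lemma 2.1.** Let $a\in\mathcal A$.

(i) The map $u\mapsto a(\cdot\,;u)$ is $C^\infty$ from $L_1$ into the bounded Borel functions with the supremum norm. It and each of its derivatives are bounded on bounded sets.

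(ii) There are finite sets $\mathcal B,\mathcal D\subset R$ and elements $a^\circ,a^d\in\mathcal A$ such that, for every u, the function $a(\cdot\,;u)$ is absolutely continuous on each component of $R\setminus\mathcal B$, and
$$
\partial_sa=a^\circ+\sum_{d\in\mathcal D}a^d\,u(s+d)\quad\text{a.e.}
$$

**Proof:** The integral forms of (1) and (3) are smooth equations in the unknown continuous function and in $u\in L_1$. Their linearizations are invertible Volterra equations, so x and p depend smoothly on u. Each derivative solves the linearized equation with a forcing term built from lower derivatives. Hypothesis (H2), Gronwall's inequality and induction give the bounds in (i). For x and p, assertion (ii) is read off from (1) and (3).

The three operations preserve (i). Operations (a) and (b) preserve (ii) by the chain rule. For (c), let $w'$ be the piecewise derivative of w and let $[w](d)$ be its jump at d. Then
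$$
\partial_s\int w(\tau-s)b(\tau)\,d\tau=-\int w'(\tau-s)b(\tau)\,d\tau-\sum_d[w](d)\,b(s+d),
$$
which has the required form. ∎

These rules define vectors $\sigma_j\in\mathcal A$ and $m\times m$ matrices $\Psi_j^d\in\mathcal A$ recursively by
$$
\partial_s\sigma_j=\sigma_{j+1}+\sum_d\Psi_j^d\,u(s+d),\qquad j=1,2,\dots \tag{5}
$$

**Definition 2.1.** The *index* κ is the least j for which there are $u\in L_1$ and $d\ne0$ such that $\Psi_j^d(s;u)\neq0$ on a set of positive measure in $\{s: s,\,s+d\in(0,T)\}$. If there is no such j, then $\kappa=\infty$.

The *extended system* has one more scalar control $u_0$ and one more state, with $\dot x_{n+1}=u_0c(x)$ and zero initial function. Its payoff is
$$
J^+(u,u_0)=\int_0^Ty(t;u)u_0(t)\,dt .
$$
It satisfies (H1) and (H2), and we denote its index by $\kappa^*$.

The unshifted term $d=0$ plays no part in this definition. The present control may appear in (5) long before a shifted one does.

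## 3. Approximation and Convergence

Fix a finite integer k with $1\le k\le\kappa$. Choose sets $\mathcal B$ and $\mathcal D\ni0$ as in Lemma 2.1 that serve for $\sigma_1,\dots,\sigma_{k+1}$ and all the $\Psi_k^d$. A *cell* is an open interval $I\subset(0,T)\setminus\mathcal B$ whose length is at most 1 and at most $|d|$ for every nonzero $d\in\mathcal D$. If u vanishes on a cell, then (5) and the definition of κ give, on that cell,
$$
\partial_s^k\sigma_1(s;u)=\sigma_{k+1}(s;u)+\sum_{d\ne0}\Psi_k^d(s;u)u(s+d). \tag{6}
$$

A bounded multilinear form on $L_1$ spaces is represented by a bounded kernel with the same bound. Let $K_j$ be the tensor-valued kernel of $J^{(j)}(u)$. Thus $K_1=\sigma_1$, and Taylor's formula reads
$$
J(u+v)=J(u)+\sum_{j=1}^{2k}\int_{\Delta_j(0,T)}K_j(s)\cdot v(s_1)\otimes\dots\otimes v(s_j)\,ds+O(\|v\|_1^{2k+1}). \tag{7}
$$
In (7) and in Lemmas 3.1 and 3.3, the constants are uniform for controls in a bounded subset of $L_1$.

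**Lemma 3.1.** (i) Let u vanish on a cell I, and put $w(s)=1+\sum_{d\in\mathcal D\setminus\{0\}}|u(s+d)|$. Then the distributional derivatives of $K_j$ satisfy
$$
|\partial_{s_i}^kK_j(s)|\le C_j\,w(s_i)\quad\text{on }\Delta_j(I),\qquad 1\le i\le j .
$$

(ii) If $\kappa=\infty$ and $u=0$, then $\partial_{s_i}^kK_j$ is bounded on the part of $\Delta_j(0,T)$ where $s_i\notin\mathcal B$.

**Proof:** Take disjoint open subintervals $I_1,\dots,I_j$ of I. For $l\ne i$ let $v_l\in L_1$ be supported in $I_l$. The control $u^\theta=u+\sum_{l\ne i}\theta_lv_l$ vanishes on $I_i$. It equals u on $I_i+d$ for every nonzero $d\in\mathcal D$. Hence (6) holds on $I_i$ for $u^\theta$, with factors $u(s+d)$ that do not depend on θ.

Integrate this identity against $\chi\in C_c^\infty(I_i;R^m)$ and differentiate once in each $\theta_l$ at zero. By (4) and Lemma 2.1(i),
$$
\big|J^{(j)}(u)[v_1,\dots,\chi^{(k)},\dots,v_j]\big|\le C_j\int|\chi|w\,ds\ \prod_{l\neq i}\|v_l\|_1 .
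$$
So this form extends boundedly to $\chi\in L_1(w\,ds)$, and its kernel is bounded by $C_jw(s_i)$ on $I_1\times\dots\times I_j$. Such boxes cover $\Delta_j(I)$, which proves (i).

If $\kappa=\infty$, the sum in (6) vanishes. The same argument then applies to any disjoint intervals in $(0,T)$ of which $I_i$ is a cell. This proves (ii). ∎

Lemma 3.1 gives no mixed derivatives, and the kernels may jump across the diagonals. The next lemma needs neither kind of regularity.

**Lemma 3.2.** Let I have length h, and let K be bounded on $\Delta=\Delta_j(I)$. Suppose $|\partial_{s_i}^kK|\le w(s_i)$ for each i, where w is integrable. Then there is a polynomial P, of degree less than k in each variable, such that
$$
|K-P|\le C_{j,k}\,h^{k-1}\int_Iw\qquad\text{a.e. on }\Delta .
$$

**Proof:** By scaling we may take $I=(0,1)$. Put $\eta=\int w$. Suppose first that K is smooth. We use only the following consequence of Taylor's formula: on every segment in Δ parallel to a coordinate axis, K is within η of a polynomial of degree less than k.

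Let $B_i=((i-1)/j,\,i/j)$ and $B=\prod B_i\subset\Delta$. Let $\pi_i$ denote interpolation in $s_i$ at k fixed points of $B_i$, and put $P=\pi_1\cdots\pi_jK$. Since
$$
1-\pi_1\cdots\pi_j=\sum_i\pi_1\cdots\pi_{i-1}(1-\pi_i),
$$
the function $G=K-P$ is bounded by $C\eta$ on B. On each coordinate segment in Δ, G is again within η of a polynomial of degree less than k. Therefore a bound $|G|\le S$ on a subsegment of length at least $1/(j(j+1))$ gives $|G|\le C(S+\eta)$ on the whole segment.

Fix $s\in\Delta$. Choose open intervals $B_i'\subset B_i$, of length at least $1/(j(j+1))$, that contain no coordinate of s. We move the coordinates one at a time, letting the i-th range over $B_i'$. First we move those that must decrease, in increasing order of index. Then we move those that must increase, in decreasing order of index.

These moves stay in Δ. When $s_i$ decreases, its left neighbor lies in $B_{i-1}'$ or to the left of it. When $s_i$ increases, its right neighbor already lies in $B_{i+1}'$. After j moves we are in B. Applying the segment estimate j times, in reverse order, gives $|G(s)|\le C\eta$.

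For general K, convolve with a mollifier supported in $(-\varepsilon,\varepsilon)^j$. The result has the same segment property on
$$
\{\varepsilon<s_1,\quad s_i+2\varepsilon<s_{i+1},\quad s_j<1-\varepsilon\},
$$
which is a translate of $\Delta_j(0,1-2j\varepsilon)$. The resulting polynomials are uniformly bounded on a fixed open set. A convergent subsequence as $\varepsilon\to0$ gives P. ∎

The *moments* of v on $I=(\alpha,\alpha')$ are the finitely many numbers
$$
\int_{\Delta_j(I)}\prod_{l=1}^j(s_l-\alpha)^{e_l}\,v_{i_l}(s_l)\,ds,\qquad 1\le j\le2k,\quad 0\le e_l\le k,\quad 1\le i_l\le m. \tag{8}
$$
Equality of moments is preserved by increasing affine changes of time.

**Lemma 3.3.** Let u vanish on a cell I of length at most h. Let v and $\tilde v$ be supported in I and have the same moments. Put $\rho=\|v\|_1+\|\tilde v\|_1$ and $\eta=\int_Iw$, with w as in Lemma 3.1. Then
$$
|J(u+v)-J(u+\tilde v)|\le C(h^{k-1}\eta\rho+\rho^{2k+1}), \tag{9}
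$$
$$
\Big|J(u+v)-J(u+\tilde v)-\int_I\sigma_1(s;u)\cdot(v-\tilde v)\,ds\Big|\le C(h^{k-1}\eta\rho^2+\rho^{2k+1}). \tag{10}
$$

**Proof:** Subtract the expansions (7) for v and $\tilde v$. By Lemmas 3.1 and 3.2, each $K_j$ is within $Ch^{k-1}\eta$ on $\Delta_j(I)$ of a polynomial of degree less than k in each variable. The contributions of this polynomial cancel because the moments agree. So the terms of order j differ by at most $Ch^{k-1}\eta\rho^j$. Summing over $j\ge1$ gives (9), and summing over $j\ge2$ gives (10). ∎

**Lemma 3.4.** Let X be a compact metric space, let $z:X\to R^N$ and $y:X\to R$ be continuous, and let $\varepsilon>0$. Suppose that $z(a)=z(b)$ implies $|y(a)-y(b)|\le\varepsilon$. Then some polynomial H satisfies $|y-H\circ z|\le3\varepsilon$.

**Proof:** By compactness there is $\delta>0$ such that $|z(a)-z(b)|<\delta$ implies $|y(a)-y(b)|<2\varepsilon$. Cover $z(X)$ by finitely many δ-balls with centers $z(a_i)$, and take a subordinate partition of unity $\psi_i$. Then $\sum y(a_i)\psi_i(z)$ is within 2ε of y. Now apply the Weierstrass theorem. ∎

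**Theorem 3.1.** Let $R>0$ and let k be a positive integer.

(i) If $k\le\kappa$, then $E_N(U_2(R))\le CN^{-k}$.

(ii) If $k\le\kappa^*$, then $E_N^*(U_\infty(R))\le CN^{-k}$.

Both bounds are attained by time-varying bilinear models with polynomial output maps.

**Proof:** Divide $(0,T)$, apart from finitely many points, into at most $C/h$ cells of length at most h. For (ii), use cells of the extended system. For each cell $I=(\alpha,\alpha')$ and each word $\omega=((e_1,i_1),\dots,(e_j,i_j))$ occurring in (8), introduce the state
$$
\dot z_{I,\omega}=1_I(t)\,(t-\alpha)^{e_j}u_{i_j}(t)\,z_{I,\omega'},\qquad z_{I,\omega}(0)=0. \tag{11}
$$
Here $\omega'$ is ω without its last letter, and $z_{I,\emptyset}=1$. There are at most $C/h$ states. The vector $z(t;u)$ lists the moments of $u1_{(0,t)}$ on all cells.

The balls in question are compact and metrizable in the weak topology of $L_2$. The maps $u\mapsto x$ and $u\mapsto z$ are continuous from this topology to the supremum norm. Indeed, the solutions are bounded and equicontinuous, and one can pass to the limit in the integral equations because they are affine in u.

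(i) Suppose $u,\tilde u\in U_2(R)$ and $z(T;u)=z(T;\tilde u)$. Change u into $\tilde u$ one cell at a time. All intermediate controls are bounded pointwise by $|u|+|\tilde u|$. By the Cauchy–Schwarz inequality, the quantities in (9) satisfy $\sum_I\rho_I^2\le Ch$ and $\sum_I\eta_I^2\le Ch$. Therefore
$$
|J(u)-J(\tilde u)|\le Ch^{k-1}\sum_I\eta_I\rho_I+C\sum_I\rho_I^{2k+1}\le Ch^k.
$$
Lemma 3.4 supplies the output map. For large N we choose h of order $1/N$. Bounded N is covered by the zero model.

(ii) Suppose $u,\tilde u\in U_\infty(R)$ and $z(t;u)=z(t;\tilde u)$, first with $t<T$. Set both controls to zero after t, and take $u_0=\varepsilon^{-1}1_{(t,t+\varepsilon)}$. Apply (9) to the extended system on the cells $I\cap(0,t)$, changing only the u-components. Since $\|u_0\|_1=1$, we have $\sum\eta_I\le C$, with all constants independent of ε. Also $\rho_I\le2Rh$. Hence $|J^+(u,u_0)-J^+(\tilde u,u_0)|\le Ch^k$, and letting $\varepsilon\to0$ gives
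$$
|y(t;u)-y(t;\tilde u)|\le Ch^k. \tag{12}
$$

For $t=T$, compress both controls on the last cell $(\alpha,T)$ affinely onto $(\alpha,t')$. Apply (12) at $t'$ and let $t'\to T$. Finally, apply Lemma 3.4 on $[0,T]\times U_\infty(R)$ to the map $(t,u)\mapsto(t,z(t;u))$. ∎

## 4. A Lower Bound for All Models

We now show that the first shifted control in (5) is an obstruction for every model. We place many independent perturbations in two windows, separated by that shift. No state of dimension N can carry all of them from the first window to the second.

**Theorem 4.1.** Suppose $\kappa<\infty$. There is $R_0\ge0$ such that, for each $R>R_0$,
$$
E_N(U_\infty(R))\ge C^{-1}N^{-\kappa},\qquad N\ge1 .
$$
If f, g and c are real-analytic, one may take $R_0=0$.

**Proof:** Put $k=\kappa$ and use the notation of section 3. Choose $u^0$, $d\ne0$ and $s_0\notin\mathcal B$ with $s_0,s_0+d\in(0,T)$ such that
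$$
\Psi:=\Psi_k^d(s_0;u^0)\ne0 .
$$
By Lemma 2.1(i) we may take $u^0$ bounded, and we set $R_0=\|u^0\|_\infty$.

For analytic data, the analytic implicit function theorem shows that $\lambda\mapsto\Psi_k^d(s_0;\lambda u^0)$ is analytic on the real line. It is then nonzero for arbitrarily small λ, so $u^0$ can be chosen in any prescribed ball.

*Step 1: two profiles.* Choose $e\in R^m$ with $e^\top\Psi\ne0$. Consider a finite-dimensional space of polynomials on $(0,1)$ with values in the span of e, whose dimension exceeds the number of moments. Apply the constant rank theorem to the moment map at a point of maximal rank in the open ball $\|v\|_\infty<R$. This gives a continuous path $v_\lambda$, $-1\le\lambda\le1$, in that ball, along which the moments are constant and for which $v_1\ne v_{-1}$.

For a bounded $\beta:(0,1)\to R^m$, let $\beta^{(-k)}$ be its k-fold primitive from 0, and put
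$$
B(v)=\int_0^1v(\tau)\cdot\Psi\beta^{(-k)}(\tau)\,d\tau .
$$
Such primitives are dense in $L_2$. We can therefore fix β with $\|\beta\|_\infty\le R$ and $B_0:=B(v_1-v_{-1})>0$.

*Step 2: a family of controls.* Let $W=(s_0,s_0+\delta)$. Take δ so small that W is a cell, $W+d\subset(0,T)$, and the windows $W+d'$, $d'\in\mathcal D$, are pairwise disjoint. Divide W into M cells $I_l=(t_l,t_l+h)$, where $h=\delta/M$. For $a,b\in[-1,1]^M$ define $u^{a,b}\in U_\infty(R)$ by
$$
u^{a,b}(t_l+h\tau)=v_{a_l}(\tau),\qquad u^{a,b}(t_l+d+h\tau)=b_l\beta(\tau),\qquad 0<\tau<1 .
$$
On the other windows it is zero, and outside all windows it equals $u^0$. Write $J(a,b)=J(u^{a,b})$. The constants below are independent of δ, M, a and b.

Let u be one of these controls with its values on $I_l$ replaced by zero. Then $\|u-u^0\|_1\le C\delta$. Since $u^0$ is bounded, $\sigma_{k+1}(\cdot\,;u^0)$ and $\Psi_k^d(\cdot\,;u^0)$ are Lipschitz near $s_0$. So (6) and Lemma 2.1 give
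$$
\partial_s^k\sigma_1(s;u)=\sigma_{k+1}(s_0;u^0)+b_l\Psi\beta\Big(\frac{s-t_l}h\Big)+O(\delta),\qquad s\in I_l .
$$
Integrating k times, we see that on $I_l$ the function $\sigma_1$ is a polynomial of degree at most k plus
$$
h^kb_l\Psi\beta^{(-k)}\Big(\frac{s-t_l}h\Big)+O(\delta h^k).
$$

We now use (10) to change $a_l$ into $-a_l$. The polynomial contributes nothing, because the moments agree. The right side of (10) is $O(h^{k+2})$, and $h\le\delta$. Summing over l, we obtain
$$
J(a,b)-J(-a,b)=h^{k+1}\sum_{l=1}^M\big[b_lB(v_{a_l}-v_{-a_l})+O(\delta)\big].
$$
Hence the alternating sum
$$
Q(a)=J(a,a)-J(-a,a)-J(a,-a)+J(-a,-a)
$$
satisfies
$$
Q(a)=2h^{k+1}\sum_{l=1}^M\big[a_lB(v_{a_l}-v_{-a_l})+O(\delta)\big]. \tag{13}
$$
Whenever $a_l=\pm1$, the first term in the bracket equals $B_0$.

*Step 3: two parameters the model cannot distinguish.* Take any model of order N. Let $t_*$ be the right endpoint of the earlier of W and $W+d$. The state $z(t_*;u^{a,b})$ depends only on the parameter of that earlier window, and it depends on it continuously. Call this map $Z:[-1,1]^M\to R^N$.

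For ω in the sphere $S^N$, divide $(0,1)$ into consecutive intervals of lengths $\omega_0^2,\dots,\omega_N^2$. Consider the function equal to $\operatorname{sign}\omega_i$ on the i-th interval, and let $a_l(\omega)$ be its mean over $((l-1)/M,\,l/M)$. The map $\omega\mapsto a(\omega)$ is continuous and odd. At most N coordinates of $a(\omega)$ differ from $\pm1$. By the Borsuk–Ulam theorem, some $a=a(\omega)$ satisfies $Z(a)=Z(-a)$.

For this a, reversing the sign of the earlier parameter changes neither $z(t_*)$ nor the control after $t_*$. By uniqueness it does not change $\hat y(T)$. So the alternating sum for the model is zero, and its error at one of the four controls is at least $Q(a)/4$. By (13),
$$
Q(a)\ge2h^{k+1}\big[(M-N)B_0-C_1N-C_2\delta M\big].
$$
Fix δ with $C_2\delta\le B_0/4$. Take $M=M_0N$, where the integer $M_0$ satisfies $(B_0+C_1)/M_0\le B_0/4$. Then
$$
Q(a)\ge B_0Mh^{k+1}=B_0\delta^{k+1}(M_0N)^{-k}. \qquad ∎
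$$

We can now state the main result.

**Theorem 4.2.** Assume (H1) and (H2). Let R be sufficiently large or, if f, g, c are real-analytic, let $R>0$ be arbitrary. Then
$$
E_N(U_2(R))\asymp E_N(U_\infty(R))\asymp N^{-\kappa}\quad\text{if }\kappa<\infty,
$$
$$
E_N^*(U_\infty(R))\asymp N^{-\kappa^*}\quad\text{if }\kappa^*<\infty .
$$
If an index is infinite, the corresponding errors are $O(N^{-k})$ for every k and every R.

**Proof:** The statements about $E_N$ follow from Theorems 3.1(i) and 4.1, since $U_\infty(R)\subset U_2(R\sqrt T)$. The upper bound for $E_N^*$ is Theorem 3.1(ii).

For the lower bound, take a model of order N with output error ε and append the equation $\dot z_{N+1}=u_0H(t,z)$, $z_{N+1}(0)=0$. This gives a model of order $N+1$ for $J^+$ with error at most $RT\varepsilon$. Now apply Theorem 4.1 to the extended system. ∎

## 5. Autonomous Systems

In this section we add the following hypothesis.

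**(H3)** The maps f and g do not depend on t, the maps f, g, c are real-analytic, $f(0)=0$ and $\phi=0$.

We first identify the systems with discrete delays that have infinite output index.

**Theorem 5.1.** Assume (H1)–(H3) and $D=0$. The following are equivalent.

(a) For some $R>0$, $E_N^*(U_\infty(R))=O(N^{-k})$ for every k.

(b) $\kappa^*=\infty$.

(c) For all u of sufficiently small $L_1$ norm, the output of (1) on $[0,T]$ equals that of the n-dimensional ODE
$$
\dot z=f(A_0z)+g(A_0z)u,\quad z(0)=0,\qquad \hat y=c(z). \tag{14}
$$

If f and g grow at most linearly, the equality in (c) then holds for all $u\in L_1$.

**Proof:** Clearly (c) implies (a), and (a) implies (b) by Theorem 4.2. Assume (b). We may suppose $\nu\ge1$.

Let Λ be the finite set of nonnegative integer combinations of $r_1,\dots,r_\nu$ that lie in $[0,T]$. Put $X_\lambda(t)=x(t-\lambda)$, which vanishes on $[0,T]$ for $\lambda>T$. By (H3),
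$$
\dot X_\lambda=f\Big(\sum_iA_iX_{\lambda+r_i}\Big)+g\Big(\sum_iA_iX_{\lambda+r_i}\Big)u(t-\lambda),\qquad X_\lambda(0)=0,\quad\lambda\in\Lambda .
$$
Regard this as an autonomous ODE, started at an equilibrium, with one input for each λ. Its Volterra kernels at zero input are obtained by repeated variation of constants, using only matrix exponentials, products and integrations. For each ordering of the input times $\tau_1,\dots,\tau_j<t$, they are therefore entire functions of $(\tau,t)$. They vanish if some $\tau_i>t$.

Substituting $\tau_i=s_i+\lambda_i$ and summing over the $\lambda_i$ gives the j-th kernel $Y_j(s_1,\dots,s_j,t)$ of $y(t;\cdot)$ at $u=0$. Thus finitely many hyperplanes, of the forms $s_i-s_l=\text{const}$ and $t-s_i=\text{const}$, cut $\Delta_{j+1}(0,T)$ into chambers on each of which $Y_j$ is the restriction of an entire function. Where $t-s_1<r_1$, only $\lambda_1=\dots=\lambda_j=0$ contributes. There $Y_j$ is the kernel of (14).

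On the other hand, $Y_j$ is a component of the kernel of order $j+1$ of $J^+$ at the zero control. By Lemma 3.1(ii), each derivative $\partial_{s_i}^kY_j$ is bounded away from finitely many hyperplanes $s_i=\text{const}$.

Each wall between two chambers is transversal to some $s_i$-axis, and it meets these exceptional hyperplanes in sets of lower dimension. A jump across the wall would put a singular term in the next derivative. So the two entire functions have the same $s_i$-derivatives of all orders on the wall, and hence they coincide. Since the simplex is convex, $Y_j$ is the kernel of (14) everywhere.

The two outputs thus have the same Taylor series at $u=0$. Both are analytic near $0\in L_1$, which proves (c). Under linear growth both are analytic along every full line $\lambda\mapsto\lambda u$, so they agree for all u. ∎

We next turn to the half-line. Let $E_N^\infty(R)$ be the infimum of
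$$
\sup\{|y(t;u)-\hat y(t;u)|:\ t\ge0,\ |u|\le R\text{ a.e.}\}
$$
over systems (2) that are models of order N on every finite interval. Put $\kappa_\infty=\inf_T\kappa^*(T)$.

**Theorem 5.2.** Assume (H1), (H3), and (H2) for every T. Suppose that $\dot x=f'(0)Lx_t$ is exponentially stable. Then, for all sufficiently small $R>0$,
$$
E_N^\infty(R)\asymp N^{-\kappa_\infty}\quad\text{if }\kappa_\infty<\infty .
$$
If $\kappa_\infty=\infty$, the error is $O(N^{-k})$ for every k. The upper bounds are attained by models periodic in t.

**Proof:** The lower bound is Theorem 4.2 on an interval with $\kappa^*(T)=\kappa_\infty$. For the upper bound, fix a finite $k\le\kappa_\infty$.

*Step 1: uniform estimates.* For small R and $|u|\le R$, variation of constants gives $|x|\le CR$. Hence $|\Gamma-f'(0)|\le CR$. So there is $\gamma>0$ such that the fundamental matrix of the variational equation satisfies $|X(t,s)|\le Ce^{-2\gamma(t-s)}$ for all these controls.

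Take directions $v_i$ of unit $L_1$ norm. A derivative of x in these directions solves the variational equation. Its forcing term is built from lower derivatives and is inductively bounded by $C(1+\sum|v_i|)$. Thus every derivative of x with respect to u is bounded uniformly in time.

Fix t, let $u_0$ be supported in $(t,t+1)$ with $\|u_0\|_1=1$, and take T large. In the extended system, the x-part p of the adjoint satisfies (3) with the added term $-u_0c'(x)$, and it vanishes after $t+1$. The solution of the adjoint equation with added term $-b$ and zero final data is $\int_s^\infty b(\tau)X(\tau,s)\,d\tau$. Each u-derivative of p is such a solution. Inductively, b vanishes after $t+1$, and $|b(\tau)|$ is at most $Ce^{-\gamma(t-\tau)}$ times the sum of 1 and a function of bounded $L_1$ norm. It follows that
$$
\|\partial_u^jp(s)\|\le C_je^{-\gamma(t-s)},\qquad j\ge0. \tag{15}
$$

Beyond a fixed distance from 0 and T, the formulas for $\sigma_1,\dots,\sigma_{k+1}$ and $\Psi_k^d$ do not depend on T and have no breakpoints. By time invariance we may translate the controls, and enlarge T, so that all the cells used below lie in this region.

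The u-components of the $\sigma_j$ are linear in p. So are the corresponding entries of $\Psi_k^d$ that multiply u. All these therefore obey (15). The entries that multiply $u_0(s+d)$ are uniformly bounded with their u-derivatives, and they contribute only when $t-s$ is bounded. The proof of Lemma 3.3 uses no other bounds. So, for changes of u within $|u|\le R$ on a cell $I\subset(0,t)$, inequality (9) holds for $J^+$ with the constant
$$
Ce^{-\gamma\,\operatorname{dist}(t,I)}, \tag{16}
$$
where C is independent of t and $u_0$. Likewise, (4) and (15) show that controls agreeing on $(t-\tau,t)$ have outputs at t that differ by at most $Ce^{-\gamma\tau}$.

*Step 2: a memory that coarsens with age.* Choose the unit of time so that $|d|\ge1$ for all nonzero $d\in\mathcal D$. Fix an integer Θ with $2^ke^{-\gamma\Theta}\le1/2$. Let $h=2^{-\ell_*}$ and $h_\ell=2^\ell h$ for $0\le\ell\le\ell_*$. Let $\Pi_\ell$ be the least power of two not less than $(\ell+1)\Theta+2$, and put $\Pi=\Pi_{\ell_*}$.

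Level ℓ of the model has $\Pi_\ell/h_\ell$ blocks of states. They are used in rotation to compute, by (11), the moments of u on the successive dyadic intervals of length $h_\ell$. During the interval just before a block is reused, each of its states obeys $\dot z=-Gz^{1/3}$, with the real cube root. This equation has unique forward solutions that depend continuously on their data. Since the moments are bounded, a large constant G clears the block in the time available.

This system has period Π, and its dimension is at most
$$
C\sum_\ell(\ell+1)2^{-\ell}h^{-1}\le C/h .
$$

Suppose $z(t;u)=z(t;\tilde u)$. Translating by a multiple of Π, we may take t large. Let $t_0=\lfloor t\rfloor$. Partition $(t_0-\Theta,t)$ by the cells of level 0, and $(t_0-(\ell+1)\Theta,\,t_0-\ell\Theta)$ by those of level ℓ for $\ell\ge1$. The moments on all these cells are still stored at time t.

Replace u by $\tilde u$ cell by cell, use (16), and let $u_0$ concentrate at t as in the proof of (12). Adding the effect of the remaining past, we get
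$$
|y(t;u)-y(t;\tilde u)|\le C\sum_{\ell=0}^{\ell_*}e^{-\gamma\ell\Theta}h_\ell^k+Ce^{-\gamma(\ell_*+1)\Theta}\le Ch^k . \tag{17}
$$

*Step 3: the output map.* The state $z(t)$ is a continuous function of t modulo Π and of the segment $u(t+\cdot)$ on $(-\Pi,0)$, taken with the weak topology. These pairs form a compact metric space. Let $\bar y$ be the output at t when u is replaced by zero before $t-\Pi$. It is a continuous function on the same space, and $|y-\bar y|\le Ch^k$.

By (17), Lemma 3.4 applies to $\bar y$ and the map $(z,\cos(2\pi t/\Pi),\sin(2\pi t/\Pi))$. It yields a periodic output map with error at most $Ch^k$ for all $t\ge0$. Finally we take h of order $1/N$. ∎

## 6. Examples

All the systems below are analytic, so the conclusions hold for every $R>0$.

**Example 6.1.** Examples 4.2–4.4 of Ref. 1 have the form
$$
\dot x=a(x)+x(t-1)+u,\qquad J=\tfrac12x(2)^2+\tfrac q2\int_0^2x^2\,dt,
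$$
with $a(x)=\sin x$, $q=0$, or $a(x)=x\sin x$, $q=1$. We omit the control energy, which needs no approximation (Remark 2.1). Here $\sigma_1=p$, $p(2)=x(2)$, and
$$
\partial_s\sigma_1=\sigma_2=-pa'(x)-p(s+1)-qx .
$$
The only control in $\partial_s\sigma_2$ is $u(s)$. For $1<s<2$,
$$
\sigma_3=-\sigma_2a'(x)-(pa''(x)+q)\big(a(x)+x(s-1)\big),
$$
so the coefficient of $u(s-1)$ in $\partial_s\sigma_3$ is $-(pa''(x)+q)$. Since $x(2)$ can be steered to any value, this coefficient is not identically zero. Thus $\kappa=3$, and the best payoff error has exact order $N^{-3}$.

For the output $y=x$, the switching function of the extended system is $(p,x)$. A shifted control first appears in its second derivative. So $\kappa^*=2$, and the best trajectory error has exact order $N^{-2}$.

**Example 6.2.** Let $\dot x=x(t-1)u$, $\phi=1$ and $J=x(2)$. On $(1,2)$ we have $\sigma_1=x(s-1)$ and $\partial_s\sigma_1=u(s-1)$. Hence $\kappa=1$.

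**Example 6.3.** For $k\ge2$, $\phi=0$ and $T=2$, consider
$$
\dot x_1=u,\qquad \dot x_2=x_1(t-1)^2,\qquad \dot x_j=x_{j-1}\quad(3\le j\le k),\qquad y=x_k .
$$
Hypothesis (H2) holds because the system is triangular. In the extended system, the $u_0$-components of $\sigma_1,\dots,\sigma_k$ are $x_k,\dots,x_2,\,x_1(s-1)^2$. The u-components are $p_1$ and then $\pm2x_1(s)p_j(s+1)$ for $2\le j\le k$, where $\dot p_k=-u_0$. Thus $\kappa^*=k$ and $E_N^*\asymp N^{-k}$.

Now consider a model in which an N-dimensional linear system $\dot w=A(t)w+B(t)u$ drives q further states with arbitrary dynamics. This form, with $q=k-1$, results whenever $x_1(t-1)$ is replaced by a linear filter of $x_1$. In particular it covers the averaging scheme and Padé approximation. We claim that every such model has output error at least $C^{-1}N^{-2}$, where C depends only on q, k and R.

Fix $q+1$ disjoint closed intervals of positive length in $(0,1)$. The Hobby–Rice theorem (Ref. 17) states that any l integrable functions on an interval are annihilated by some ±1-valued function with at most l sign changes. So there is a control $v_i$, supported in the i-th interval, with values ±R there and at most $N+1$ sign changes, that has integral zero and contributes nothing to $w(1)$. Its primitive $V_i$ is supported in the same interval and has at most $N+2$ linear pieces of slope ±R. A piece of length $\ell$ contributes at least $R^2\ell^3/12$ to $\int V_i^2$. Hence $\int V_i^2\ge C^{-1}N^{-2}$.

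For $\omega\in S^q$ put $u_\omega=\frac12\sum(1+\omega_i)v_i$. By the Borsuk–Ulam theorem, some pair $u_\omega,u_{-\omega}$ gives the same values of the q further states at time 1. The model outputs for this pair then agree on $[1,2]$. The difference Y of the true outputs satisfies
$$
Y^{(k-1)}(t+1)=\sum_i\omega_iV_i(t)^2,\qquad 0<t<1 .
$$
Choose i with $|\omega_i|\ge(q+1)^{-1/2}$. Integrate against a fixed function in $C_c^\infty(0,1)$ that equals 1 on the i-th interval and 0 on the others. Integration by parts gives $\sup_{[1,2]}|Y|\ge C^{-1}N^{-2}$, which proves the claim.

So for this system the filter schemes need at least of order $\varepsilon^{-1/2}$ states to reach accuracy ε, while the least possible number is of order $\varepsilon^{-1/k}$.

## 7. Concluding Remarks

Under (H1) and (H2), the exponent of the best ODE approximation can be found without constructing any approximation. One differentiates the switching function until a shifted control appears. Every positive integer occurs, and the exponent depends on what is observed: the payoff in Example 6.1 is cheaper to approximate than the trajectory. For a vector output the exponent is the least of those of its components, since models can be run side by side.

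Our theorems count states. The state equations (11) are explicit, but we give no bound on the degree of the output polynomial or on the cost of evaluating it. The lower bounds concern accuracy over a whole ball of controls, as does the convergence theorem of Ref. 1, so a single optimal control may be approximated faster. State-dependent delays and systems that are not affine in the control lie outside our hypotheses.
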